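\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Copepod swimmers with any number of legs]{Growth vectors and controllability for copepod swimmers with any number of legs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A larval copepod swims with six appendages, in a regime where viscosity dominates inertia. In a standard idealization the appendages are identical stiff rods, hinged at one point and subject to slender-body drag. For two legs moving in a plane, Balisacan, Chyba, Shanbrom and Wilkens found the small growth vector at every configuration and deduced controllability. We determine the small growth vector of the planar model at every configuration for every number $n\geq3$ of legs, both with and without rotational drag on the body. The degree of non-holonomy equals $2$ whenever the legs point in at least four directions. Its largest value is $5$ with body drag; without body drag it is $8$ for three legs and $7$ for more. It follows that the six-legged swimmer is controllable under the constraint that its legs never cross. We also prove controllability in three dimensions for three or more legs on ball joints, kept apart from one another. Finally, among planar motions with at least five separated legs, the abnormal ones are exactly those in which the body does not translate.
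\end{abstract}

\maketitle

\section{Introduction}

Copepods are small crustaceans which make up a large part of the marine zooplankton. Their larvae, the nauplii, have three pairs of appendages, which they use both to advance and to turn. High-speed recordings show them performing yaw, pitch and roll (\cite{Niimoto}). At this scale it is reasonable to neglect inertia. The outcome of a motion then depends only on the sequence of shapes, and Purcell's scallop theorem (\cite{Purcell}) says that retracing the sequence undoes the motion. Whether a given set of legs can take the animal to any position and orientation is therefore a geometric question.

Takagi (\cite{Takagi}) modeled the swimmer by stiff slender legs attached to a body of negligible size. When the legs move in mirror-symmetric pairs the body travels along a line, and efficient strokes for that problem have been studied with sub-Riemannian methods (\cite{BBNR,BCRT}). Devine (\cite{Devine}) dropped the symmetry and computed the rotation produced by three sinusoidally beating legs.

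The work closest to ours is that of Balisacan, Chyba, Shanbrom and Wilkens (\cite{BCSW}), who treat two independent legs in a plane. Their main result, \cite[Theorem 3.3]{BCSW}, gives the small growth vector of the resulting distribution. It is $(2,2,3,4,5)$ when the legs coincide, $(2,3,4,5)$ when the angle between them is $2\arctan2$, and $(2,3,5)$ otherwise. Controllability follows. The proof is a computer algebra calculation, and the authors leave open the cases of four or six constrained legs and of motion in three dimensions. We know of no later work on these questions. Controllability is known for other designs, including Purcell's three-link swimmer (see \cite{KB}) and chains of links in space (\cite{MMSZ}). The latter paper shows that, for almost all values of the parameters, two links suffice if one of them resists spinning about its own axis.

In this paper we extend the classification of \cite{BCSW} to every $n\geq3$. We allow the body a rotational drag coefficient $\kappa\geq0$; the two-legged equations of \cite{BCSW} have $\kappa=2/3$, and a point body has $\kappa=0$. Theorems \ref{thm:zero} and \ref{thm:pos} list the growth vectors at all planar configurations, including those where several legs coincide. Corollary \ref{cor:control} shows that the constrained swimmer is controllable exactly when $n\geq3$, or $n=2$ and $\kappa>0$. Theorem \ref{thm:space} gives the same criterion in three dimensions, where collinear shapes must be excluded if $\kappa=0$. We also obtain consequences for the extremals of swimmers with separated legs.

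Two observations make a treatment of all $n$ possible. The leg directions enter the equations only through five real quantities, so that most rank computations reduce to counting zeros of a trigonometric polynomial of degree two. Where legs coincide, passing to power sums of their angles replaces long Lie brackets by short ones. The remaining calculations can be checked by hand.

\section{Methods}

We write the balance of force and torque as a system of one-forms and then prove a lemma on Lie brackets. Regarding these forms as a connection over the space of shapes goes back to Shapere and Wilczek (\cite{SW}); see also \cite{Montgomery}.

\subsection{Model}

Identify the plane with $\C$, with inner product $\ip vw=\re(\bar vw)$. The body has position $z\in\C$ and orientation $\phi$. There are $n$ legs of unit length. Leg $j$ makes the angle $\theta_j$ with the body axis, so it points in the direction $e_j=e^{i\alpha_j}$, where $\alpha_j=\theta_j+\phi$. The state is $q=(z,\phi,\theta)$, and $\theta\in\R^n$ is the \emph{shape}. For six legs, the constraint proposed in \cite{BCSW} is
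\begin{equation}\label{eq:constraint}
0\leq\theta_1\leq\theta_2\leq\theta_3\leq\pi\leq\theta_4\leq\theta_5\leq\theta_6\leq2\pi .
\end{equation}
An element of leg $j$ moving with velocity $u$ feels the force $-(2u-\ip u{e_j}e_j)$ per unit length. The body feels the torque $-\kappa\dot\phi$ and no force. We assume $\kappa\geq0$ unless we say otherwise.

\subsection{Equations of Motion}\label{sec:eom}

Put
\[
S=\sum_je_j,\qquad Q=\sum_je_j^2,\qquad \tau=\sum_j\alpha_j,\qquad Av=\tfrac{3n}2v-\tfrac12Q\bar v .
\]
The real-linear map $A$ is invertible because $|Q|\leq n$. Integrating along the legs, we find that the total force and torque vanish exactly when $\dot q$ is annihilated by the one-forms
\begin{equation}\label{eq:forms}
f=A\,dz+dS,\qquad g=\ip{iS}{dz}+\tfrac23\,d\tau+\kappa\,d\phi .
\end{equation}
Here $f$ is complex and $g$ is real. Equivalently,
\begin{equation}\label{eq:M}
M\begin{pmatrix}\dot z\\ \dot\phi\end{pmatrix}=-\sum_j\dot\theta_j\begin{pmatrix}ie_j\\ 2/3\end{pmatrix},
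\qquad
M=\begin{pmatrix}A&iS\\ \ip{iS}{\cdot}&m\end{pmatrix},\qquad m=\tfrac{2n}3+\kappa .
\end{equation}
The matrix $M$ is positive definite, since its quadratic form at $(v,\omega)$ is
\[
\kappa\omega^2+\sum_j\int_0^1\big(2|v+is\omega e_j|^2-\ip v{e_j}^2\big)\,ds .
\]

In the coordinates $(z,\alpha,\phi)$, a rescaling of $\phi$ turns any nonzero $\kappa$ into any other. Local properties of the distribution $\ker f\cap\ker g$ therefore depend on $\kappa$ only through whether it vanishes.

Equation \eqref{eq:M} with $m=2$ is the system printed in \cite{BCSW}. This value corresponds to $\kappa=2/3$ for two legs and to $\kappa=0$ for three. For $n\geq4$ it gives $\kappa<0$, and then $M$ is not always positive definite: when all legs coincide, $\det M=n^2(2m-n)$. This is why we let $m$ depend on $n$. By the rescaling just described, Theorem \ref{thm:pos} also gives the growth vectors for $m=2$ and $n\geq4$ wherever $M$ is invertible.

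\subsection{Control Framework}

With the controls $u_j=\dot\theta_j$, equation \eqref{eq:M} becomes $\dot q=\sum u_jF_j(q)$. The analytic fields $F_j$ span the distribution $D=\ker f\cap\ker g$, of rank $n$ and corank $3$. Let $D_q^s$ be the span at $q$ of the brackets of the $F_j$ of length at most $s$. The \emph{small growth vector} at $q$ is $(\dim D^1_q,\dim D^2_q,\dots)$, stopped when it reaches $n+3$. Its length is the \emph{degree of non-holonomy}. The same information is carried by the \emph{type} $(s_1,s_2,s_3)$, where $s_r$ is the least $s$ with $\dim D_q^s\geq n+r$.

Modulo $D$, a tangent vector is determined by the value of $(f,g)$ on it. We have
\begin{equation}\label{eq:d}
df=-\tfrac12\,dQ\wedge d\bar z,\qquad dg(X,X')=\ip{i\,dS(X)}{dz(X')}-\ip{i\,dS(X')}{dz(X)} .
\end{equation}
Let $X,X'$ be sections of $D$ on which $(dz,dQ)$ takes the values $(v,R)$ and $(v',R')$. Since $dS=-A\,dz$ on $D$, we obtain
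\begin{equation}\label{eq:levi}
(f,g)([X,X'])=-(df,dg)(X,X')=\Big(\tfrac12(R\bar v'-R'\bar v),\ 3n\im(\bar vv')\Big).
\end{equation}

\subsection{Weighted Brackets}

Assigning weights to coordinates is a standard device in sub-Riemannian geometry (\cite{Bellaiche}). We need the following version. Near $(0,y_0)\in\R^d\times\R^3$, consider smooth fields
\[
Y_i=\partial_{p_i}+\eta_i(p,y)\cdot\partial_y,\qquad 1\leq i\leq d .
\]
Let $P\colon\R^d\to\R^d$ be a polynomial map whose Jacobian determinant is not identically zero, with $P_i$ homogeneous of degree $w_i\geq1$. The substitution $p=P(x)$ produces the fields
\[
X_j=\partial_{x_j}+\sum_i\partial_jP_i(x)\,\eta_i(P(x),y)\cdot\partial_y .
\]
Give $Y_i$ the \emph{weight} $w_i$, and give a bracket the sum of the weights of its entries. From now on a bracket has length at least two. All brackets of the $X_j$, or of the $Y_i$, are \emph{vertical}, meaning that they have only $\partial_y$ components.

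\begin{lemma}\label{lem:weights}
For every $s$, the brackets of the $X_j$ of length at most $s$ and the brackets of the $Y_i$ of weight at most $s$ span the same space of vertical vectors at $(0,y_0)$.
\end{lemma}

\begin{proof}
Restrict these two families of brackets to the fiber over $0$, and let $\mathfrak h_s$ and $\mathfrak g_s$ be their respective real spans, as spaces of vector fields in $y$. We show that $\mathfrak h_s=\mathfrak g_s$.

By the Jacobi identity it suffices to consider the right-nested brackets
\[
Y_I=[Y_{i_1},[\dots,[Y_{i_{r-1}},Y_{i_r}]\dots]],
\]
of weight $w(I)$, and the analogous $X_J$. For a vertical field $Z(p,y)$ write $Z\circ P$ for $Z(P(x),y)$. For any function $c(x)$, the chain rule gives
\begin{equation}\label{eq:chain}
\begin{aligned}
[X_j,X_k]&=\sum_{i,l}\partial_jP_i\,\partial_kP_l\;[Y_i,Y_l]\circ P,\\
[X_j,c\,Z\circ P]&=\partial_jc\;Z\circ P+\sum_ic\,\partial_jP_i\;[Y_i,Z]\circ P .
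\end{aligned}
\end{equation}
Thus $X_J=\sum_Ic_{JI}(x)\,Y_I\circ P$, where $c_{JI}$ is a homogeneous polynomial of degree $w(I)-|J|$, and is zero if this number is negative. Setting $x=0$ gives $\mathfrak h_s\subset\mathfrak g_s$.

For the reverse inclusion we use induction, starting from $\mathfrak h_1=\mathfrak g_1=0$. Let $\lambda$ be a linear functional on $\mathfrak g_s$ which vanishes on $\mathfrak h_s$. By the inductive hypothesis it vanishes on $\mathfrak g_{s-1}$, and on $[\mathfrak g_a,\mathfrak g_b]=[\mathfrak h_a,\mathfrak h_b]$ whenever $a,b\geq2$ and $a+b\leq s$.

Suppose $w(I)=s$. Exchanging two adjacent letters among $i_1,\dots,i_{r-2}$ changes $Y_I$ by a sum of commutators of two brackets, of total weight $s$. Hence $\lambda(Y_I)$ is symmetric in these letters, and it is skew in the last two. So there are polynomials $\Theta_{il}(p)=-\Theta_{li}(p)$, weighted homogeneous of degree $s-w_i-w_l$, such that
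\[
\partial_{i_1}\cdots\partial_{i_{r-2}}\Theta_{i_{r-1}i_r}(0)=\lambda(Y_I)\qquad\text{whenever }w(I)=s .
\]
Put $\Theta=\frac12\sum\Theta_{il}\,dp_i\wedge dp_l$. The coefficients $(P^*\Theta)_{jk}=\sum\partial_jP_i\,\partial_kP_l\,\Theta_{il}\circ P$ are homogeneous of degree $s-2$, and their derivatives obey the same recursion as \eqref{eq:chain}. For $|J|=s$ we therefore have
\[
\partial_{j_1}\cdots\partial_{j_{s-2}}(P^*\Theta)_{j_{s-1}j_s}=\sum_Ic_{JI}(0)\lambda(Y_I)=\lambda(X_J)=0 .
\]
Thus $P^*\Theta=0$. Since $P$ is somewhere a local diffeomorphism and $\Theta$ is polynomial, $\Theta=0$. Hence $\lambda=0$.
\end{proof}

\section{Results}

Call a maximal set of legs pointing in the same direction a \emph{cluster}, and let $\ell$ be the number of clusters. A configuration is \emph{equilateral} if $\ell=3$ and the three directions are $2\pi/3$ apart. The next two theorems are our main results.

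\begin{theorem}\label{thm:zero}
Let $\kappa=0$ and $n\geq3$. The small growth vector of $D$ is as follows.
\begin{center}\upshape
\begin{tabular}{|c|l|l|c|}
\hline
Legs&Configuration&Growth vector&Type\\ \hline
$n=3$&$\ell=3$&$(3,4,6)$&$(2,3,3)$\\
&$\ell=2$&$(3,3,4,5,6)$&$(3,4,5)$\\
&$\ell=1$&$(3,3,3,3,4,4,5,6)$&$(5,7,8)$\\ \hline
$n\geq4$&$\ell\geq4$&$(n,n+3)$&$(2,2,2)$\\
&$\ell=3$&$(n,n+1,n+3)$&$(2,3,3)$\\
&$\ell=2$, no leg alone&$(n,n,n+2,n+3)$&$(3,3,4)$\\
&$\ell=2$, a lone leg not opposite the rest&$(n,n,n+1,n+3)$&$(3,4,4)$\\
&$\ell=2$, a lone leg opposite the rest&$(n,n,n+1,n+2,n+3)$&$(3,4,5)$\\
&$\ell=1$&$(n,n,n,n,n+1,n+2,n+3)$&$(5,6,7)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}\label{thm:pos}
Let $\kappa>0$ and $n\geq3$. The small growth vector of $D$ is as follows.
\begin{center}\upshape
\begin{tabular}{|l|l|c|}
\hline
Configuration&Growth vector&Type\\ \hline
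$\ell\geq3$, not equilateral&$(n,n+3)$&$(2,2,2)$\\
$\ell=2$, or equilateral&$(n,n+1,n+3)$&$(2,3,3)$\\
$\ell=1$&$(n,n,n+1,n+2,n+3)$&$(3,4,5)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

In particular, the exceptional angle $2\arctan2$ of \cite{BCSW} occurs only for two legs.

\subsection{Growth Vectors}

Fix a configuration $q_0$ with clusters $C_1,\dots,C_\ell$, of sizes $k_1\geq\dots\geq k_\ell$ and directions $e^{i\beta_1},\dots,e^{i\beta_\ell}$. Measure $\phi$ from its value at $q_0$, and put
\[
x_j=\theta_j-\theta_j(q_0),\qquad p_{a,r}=\frac1{r!}\sum_{j\in C_a}x_j^r\qquad(1\leq r\leq k_a).
\]
The Jacobian determinant of $x\mapsto p$ is nonzero wherever the $x_j$ are distinct. For $\mu=1,2$ we have
\begin{equation}\label{eq:moments}
\sum_je_j^\mu=e^{i\mu\phi}\sum_ae^{i\mu\beta_a}\Big(k_a+\sum_{r=1}^{k_a}(i\mu)^rp_{a,r}+O(|p_a|^2)\Big),
\end{equation}
where each parenthesis is an entire function of $p_a=(p_{a,1},\dots,p_{a,k_a})$. Indeed, it is the trace of $\exp(i\mu T)$, where $T$ is the companion matrix of $\prod_{j\in C_a}(t-x_j)$, and the entries of $T$ are polynomials in $p_a$. The power sums of order above $k_a$ contain no term linear in $p_a$, by homogeneity. Also $d\tau=n\,d\phi+\sum_adp_{a,1}$.

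Thus \eqref{eq:forms} defines forms, still called $f$ and $g$, on the space with coordinates $(z,\phi,p)$. We call the image of $q_0$ the \emph{base point}. Since $M$ is invertible, near this point their kernel $\tilde D$ has a frame
\[
Y_{a,r}=\partial_{p_{a,r}}+(\text{a field in the }(z,\phi)\text{ directions}).
\]
Formulas \eqref{eq:d} and \eqref{eq:levi} hold on this space too. By Lemma \ref{lem:weights} with $y=(z,\phi)$, the number $\dim D^s_{q_0}-n$ is the dimension spanned at the base point by the brackets of weight at most $s$, where $Y_{a,r}$ has weight $r$.

When $\kappa=0$ we make one more reduction. In the coordinates $(z,\alpha,\phi)$ the forms do not involve $\phi$. So $D$ is the product of the $\phi$-line with a corank three distribution $D'$ on $(z,\alpha)$-space, of the same type as $D$. The hypersurface $\sum_{j\in C_1}x_j=0$ is a graph over $(z,\alpha)$-space and carries a copy of $D'$, so we may apply Lemma \ref{lem:weights} there. Accordingly, \emph{when $\kappa=0$ we set $p_{1,1}=0$ and omit $Y_{1,1}$ from the frame}.

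Let $c(t)=(e^{it},e^{2it},t)\in\C^2\times\R$. At the base point, \eqref{eq:moments} gives
\begin{equation}\label{eq:jets}
(dS,dQ,d\tau)(\partial_{p_{a,r}})=c^{(r)}(\beta_a),\qquad (dS,dQ,d\tau)(\partial_\phi)=\sum_ak_a\,c'(\beta_a).
\end{equation}

\begin{lemma}\label{lem:levi}
Choose integers $1\leq r_a\leq k_a$ and put $N=\sum r_a$. Let $L\subset\C\times\R$ be spanned by the values of $(f,g)$, at the base point, on the pairwise brackets of the frame fields $Y_{a,r}$ with $r\leq r_a$.
\begin{enumerate}
\item[(a)] If $N\geq4$, then $L=\C\times\R$.
\item[(b)] If $N=3$ and $\kappa>0$, then $L$ is a line when $q_0$ is equilateral, and $L=\C\times\R$ otherwise.
\item[(c)] If $N=3$ and $\kappa=0$, then $L$ is the line spanned by $(i\Gamma,3n)$, where
\[
\Gamma=3n\sigma_1-\tfrac32\sigma_2\bar S+\sigma_3\bar Q
\]
and $\sigma_1,\sigma_2,\sigma_3$ are the elementary symmetric functions of the numbers $e^{i\beta_a}$, each repeated $r_a$ times.
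\end{enumerate}
\end{lemma}

\begin{proof}
Let $W\subset\C^2\times\R$ be the span of the $c^{(r)}(\beta_a)$ with $1\leq r\leq r_a$, and write its elements as $(\delta S,\delta Q,\delta\tau)$. A nonzero linear functional applied to $c'(t)$ is a nonzero real trigonometric polynomial of degree at most two, so it has at most four zeros on the circle, counted with multiplicity. Hence $\dim W=\min(N,5)$. The same argument in degree one shows that $(\delta S,\delta\tau)$ takes every value on $W$ when $N\geq3$.

Let $E\subset\C^2$ be the image under $(dz,dQ)$ of the span of the chosen fields. By \eqref{eq:forms} and \eqref{eq:jets}, $E$ consists of the pairs $(-A^{-1}\delta S,\delta Q)$ coming from elements of $W$. If $\kappa>0$ all of $W$ contributes, since $g=0$ can be solved for $d\phi$. If $\kappa=0$ only the elements with $\frac23\delta\tau=\ip{iS}{A^{-1}\delta S}$ contribute. In either case the first projection $E\to\C$ is onto for $N\geq3$, and $\dim E\geq3$ for $N\geq4$.

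Suppose $\dim E\geq3$, and let $(V,\rho)\in\C\times\R$ be orthogonal to $L$. By \eqref{eq:levi}, $E$ is isotropic for the skew form
\[
\tfrac12\ip V{R\bar v'-R'\bar v}+3n\rho\im(\bar vv')
\]
on $\C^2=\R^4$. This form is nondegenerate if $V\neq0$, and its isotropic subspaces then have dimension at most two. So $V=0$. Since $E\to\C$ is onto, $\rho=0$ as well. Thus $L=\C\times\R$, which proves (a).

Now let $N=3$. On $W$ we have
\begin{equation}\label{eq:relation}
\delta Q-2\sigma_1\,\delta S+2\sigma_3\,\overline{\delta S}+2i\sigma_2\,\delta\tau=0,
\end{equation}
because on $c'(t)$ the left side equals $2ie^{-it}(e^{3it}-\sigma_1e^{2it}+\sigma_2e^{it}-\sigma_3)$. By dimension, \eqref{eq:relation} defines $W$. For $\kappa>0$ it follows that $\dim E=3$ if $\sigma_2\neq0$. If $\sigma_2=0$, then $\dim E=2$ and $L$ is a line by \eqref{eq:levi}. Now $\sigma_2=\sigma_3\bar\sigma_1$, and three unit vectors sum to zero exactly when they are $2\pi/3$ apart. This proves (b).

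For (c), substitute $\delta S=-Av$ and $i\,\delta\tau=-\frac34(\bar Sv-S\bar v)$ into \eqref{eq:relation}. This exhibits $E$ as a graph $R=-\Gamma v+\Gamma'\bar v$ for some $\Gamma'\in\C$. The right side of \eqref{eq:levi} becomes $\im(\bar vv')\,(i\Gamma,3n)$.
\end{proof}

Two situations require brackets of three frame fields.

\begin{lemma}\label{lem:three}
Let $\kappa=0$ and $n=3$. For every $q_0$, the rank two distribution $\tilde D$ has growth vector $(2,3,5)$ at the base point.
\end{lemma}

\begin{proof}
By the first paragraph of the previous proof, $(z,S,\tau)$ are local coordinates. Put $\zeta=e^{i\tau}$. For three unit vectors we have $Q=S^2-2\zeta\bar S$, and by analyticity this identity holds for all $p$. The complexification of $\tilde D$ is spanned by $Z$ and $\bar Z$, where $dz(Z)=2$ and $d\bar z(Z)=0$. Both $dz$ and $d\bar z$ vanish on all their brackets. Recording a vector by the values of $(dS,d\bar S,i\,d\tau)$, we get from \eqref{eq:forms}
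\[
Z=\big(-9,\ \bar Q,\ -\tfrac32\bar S\big),\qquad \bar Z=\big(Q,\ -9,\ \tfrac32S\big).
\]
With $G=14S-\zeta\bar S^2$, differentiation gives
\begin{align*}
B:=[Z,\bar Z]&=(-G,\ \bar G,\ -27),\\
[Z,B]&=\big(126-4|S|^2+\tfrac12\zeta\bar S^3,\ \ -12\bar S^2+16\bar\zeta S+\tfrac12\bar\zeta S|S|^2,\ \ \tfrac32\bar G\big).
\end{align*}
Rotate the plane so that $\zeta=1$ at the base point, and put $r=|S|^2\in[0,9]$. There $18[Z,B]+\bar GB=(\Lambda_1,\Lambda_2,0)$, where
\[
\Lambda_1=2268-268r-r^2+14S^3+23\bar S^3,\qquad \Lambda_2=S^4-20\bar S^2+(288-19r)S .
\]
The conjugate vector is $(\bar\Lambda_2,\bar\Lambda_1,0)$, so it suffices to prove $|\Lambda_1|>|\Lambda_2|$.

The discriminant of $t^3-St^2+\bar St-1$ gives
\[
0\leq\prod_{j<k}|e_j-e_k|^2=27-18r-r^2+8\re S^3 .
\]
Therefore
\[
\re\Lambda_1=2268-268r-r^2+37\re S^3\geq\tfrac18(17145-1478r+29r^2)\geq774,
\]
since the last quadratic decreases on $[0,9]$. On the other hand $|S|(288-19r)\leq192\sqrt{96/19}<432$, so $|\Lambda_2|<81+180+432=693$.
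\end{proof}

\begin{lemma}\label{lem:lone}
Let $\kappa=0$, $n\geq4$, $\ell=2$ and $(k_1,k_2)=(n-1,1)$. Write $Y_1=Y_{2,1}$, $Y_2=Y_{1,2}$ and $Y_3=Y_{1,3}$. At the base point, $[Y_1,[Y_1,Y_2]]$ lies in the span of $[Y_1,Y_2]$ and $[Y_1,Y_3]$ if and only if the two clusters are opposite.
\end{lemma}

\begin{proof}
The brackets $[Y_1,Y_2]$ and $[Y_1,Y_3]$ are independent by Lemma \ref{lem:levi}(a). Let $\vartheta=\ip Vf+\rho g$, with constant $(V,\rho)\neq0$, annihilate both at the base point. We must decide whether it annihilates $[Y_1,[Y_1,Y_2]]$ there.

Let $\Sigma$ be the submanifold on which all $p_{1,r}$ vanish. Its coordinates are $z$ and the angles of the two clusters, which we now treat as variables $\beta_1,\beta_2$. The field $Y_1$ and all vertical fields are tangent to $\Sigma$. By \eqref{eq:moments}, formula \eqref{eq:jets} holds along $\Sigma$, and hence so does Lemma \ref{lem:levi}(c) with $(r_1,r_2)=(2,1)$. On $\Sigma$, therefore, $[Y_1,Y_2]$ is a nonvanishing multiple of the vertical field $Z$ defined by
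\[
(f,g)(Z)=(i\Gamma,3n),\qquad 2\Gamma=(9n-3)e^{i\beta_1}+(2n+4)e^{i\beta_2}-e^{i(2\beta_1-\beta_2)} .
\]
It suffices to compute $\vartheta([X,Z])$ at the base point, for any nonzero constant multiple $X$ of $Y_1$.

Rotate so that $\beta_1=0$ and $\beta_2=\psi\in(0,2\pi)$ at the base point. Put
\[
\epsilon=e^{i\psi/2},\qquad\gamma=\cos(\psi/2),\qquad h=1-\cos\psi\in(0,2].
\]
Substitution in \eqref{eq:forms} shows that we may take $(dz,d\beta_1,d\beta_2)(X)=(v,a,b)$ at this point, where
\begin{gather*}
v=(n+h)\sin\psi+ih(2n-2+h)\neq0,\\
b=n^2+(n+2)h+(n-1)h^2,\qquad (n-1)a=-b-3n(n-2)h .
\end{gather*}

Let $U$ be the span of $X$, $Y_2$, $Y_3$ and the vertical vectors at the base point. Since $\iota_Xd\vartheta$ vanishes on $X,Y_2,Y_3$, there is a pair $(V',\rho')$ with
\begin{equation}\label{eq:transport}
\iota_Xd\vartheta+\ip{V'}f+\rho'g=0\quad\text{on }U .
\end{equation}
Consequently
\begin{equation}\label{eq:XZ}
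\vartheta([X,Z])=X(\vartheta(Z))-d\vartheta(X,Z)=\ip V{iX\Gamma}+\ip{V'}{i\Gamma}+3n\rho' .
\end{equation}
Evaluate \eqref{eq:transport} on the vectors of $U$ with $dz=0$. By \eqref{eq:d} and \eqref{eq:jets}, the trigonometric polynomial
\[
H(t)=\ip{ie^{2it}}{Vv}+\ip{ie^{it}}{V'+i\rho v}+\tfrac23\rho'
\]
vanishes to order at least three at $0$, and vanishes at $\psi$. So it is a multiple of $(1-\cos t)(\gamma-\cos(t-\psi/2))$. The multiple is not zero, because $V=0$ and $\vartheta(Z)=0$ would force $\rho=0$. Scale $\vartheta$ so that the multiple is $2|v|^2$. Comparing coefficients and using $\vartheta(Z)=0$, we find
\[
V=i\epsilon\bar v,\qquad V'+i\rho v=-2i|v|^2(\epsilon+\gamma),\qquad\rho'=\tfrac92\gamma|v|^2,\qquad3n\rho=-\ip{\epsilon\bar v}\Gamma .
\]
Thus \eqref{eq:XZ} becomes
\begin{equation}\label{eq:XZ2}
\vartheta([X,Z])=\ip{\epsilon\bar v}{X\Gamma}+|v|^2\Big(\tfrac{27n}2\gamma-2\ip{\epsilon+\gamma}\Gamma\Big)+\frac{\ip{\epsilon\bar v}\Gamma\ip v\Gamma}{3n}.
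\end{equation}

At the base point we have
\begin{gather*}
\epsilon\bar v=\sin(\psi/2)\big(n(2+h)-i(n-2)\sin\psi\big),\qquad 2\Gamma=11n-(2n+3)h+i(2n+5)\sin\psi,\\
2X\Gamma=i\big((9n-3)a+(2n+4)be^{i\psi}-(2a-b)e^{-i\psi}\big).
\end{gather*}
These give $2\ip{\epsilon+\gamma}\Gamma=\gamma(22n-(2n+1)h)$, together with
\begin{align*}
|v|^2&=hK_1,&K_1&=2n^2+(3n^2-4n+4)h+2(n-1)h^2,\\
\ip{\epsilon\bar v}\Gamma&=\tfrac12\sin(\psi/2)K_2,&K_2&=22n^2+(3n^2-8n+20)h-(2n+10)h^2,\\
\ip v\Gamma&=\gamma\sin(\psi/2)K_3,&K_3&=11n^2+(2n^2+14n-10)h+2h^2,\\
\ip{\epsilon\bar v}{X\Gamma}&=-\tfrac12\gamma hK_4,&K_4&=b\big(6n^2-2n+(2n+6)h\big)-3n(n-2)h(9n-10+4h).
\end{align*}
So \eqref{eq:XZ2} equals $\gamma hK/(12n)$, where
\begin{align*}
K&=6nK_1\big((4n+2)h-17n\big)+K_2K_3-6nK_4\\
&=-(36n-50)n^4-(67n^4-52n^3+24n^2)h+(42n^4-152n^3-132n^2+336n-200)h^2\\
&\qquad+(32n^3-90n^2-124n+140)h^3-(4n+20)h^4 .
\end{align*}
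For $n\geq4$ and $0\leq h\leq2$, the five terms are at most $-94n^4$, $-54n^4h$, $(42n^4-152n^3)h^2$, $64n^3h^2$ and $0$, respectively. Hence
\[
K\leq n^4(42h^2-54h-94)<0 .
\]
Therefore $\vartheta([X,Z])=0$ exactly when $\gamma=0$, that is, when $\psi=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
First let $n=3$. The frame consists of two fields $Y,Y'$, whose weights $(w,w')$ are $(1,1)$, $(1,2)$ and $(2,3)$ for $\ell=3,2,1$ respectively. By Lemma \ref{lem:three}, the brackets $[Y,Y']$, $[Y,[Y,Y']]$ and $[Y',[Y,Y']]$ are independent. Every longer nonzero bracket has weight at least $3w+w'$, which is at least $w+2w'$ in all three cases. So the type is $(w+w',2w+w',w+2w')$, as claimed.

Now let $n\geq4$. If $\ell\geq4$, Lemma \ref{lem:levi}(a) with all $r_a=1$ gives type $(2,2,2)$. In the other cases we apply it with $N=4$. This selects three frame fields and shows that their three pairwise brackets are independent.

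If $\ell=3$, take $(r_a)=(2,1,1)$. The fields have weights $1,1,2$ and their brackets have weights $2,3,3$. Up to sign there is no other bracket of weight $2$, so the type is $(2,3,3)$.

If $\ell=2$ and $k_2\geq2$, take $(r_a)=(2,2)$. The fields have weights $1,2,2$ and their brackets have weights $3,3,4$. No other bracket has weight below $4$, so the type is $(3,3,4)$.

If $\ell=2$ and $k_2=1$, take $(r_a)=(3,1)$. The fields have weights $1,2,3$ and their brackets have weights $3,4,5$. The only other bracket of weight below $5$ is the one considered in Lemma \ref{lem:lone}, which has weight $4$. So the type is $(3,4,5)$ for opposite clusters and $(3,4,4)$ otherwise.

If $\ell=1$, take $r_1=4$. The fields have weights $2,3,4$ and their brackets have weights $5,6,7$. No other bracket has weight below $7$, so the type is $(5,6,7)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
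The first line of the table follows from Lemma \ref{lem:levi}(a) and (b) with all $r_a=1$.

At an equilateral configuration, part (b) gives $\dim D^2_{q_0}=n+1$. On a hypersurface of constant $\phi$, the subdistribution $D\cap\ker d\phi$ is the distribution $D'$ of the case $\kappa=0$. By Theorem \ref{thm:zero}, the values of $(f,g)$ on its brackets of length at most three span $\C\times\R$. So the type is $(2,3,3)$.

If $\ell=2$, part (b) with $(r_a)=(2,1)$ gives independent brackets of weights $2,3,3$. No other bracket has weight $2$, so the type is again $(2,3,3)$.

If $\ell=1$, part (b) with $r_1=3$ gives independent brackets of weights $3,4,5$, and no other bracket has weight below $4$. It remains to show that the brackets of weight $4$ span only a line. We may assume that $z=0$ and $\beta_1=0$ at the base point. The reflection
\[
(z,\phi,p_{1,r})\mapsto(\bar z,-\phi,(-1)^rp_{1,r})
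\]
fixes this point and takes $(f,g)$ to $(\bar f,-g)$. So it takes $Y_{1,r}$ to $(-1)^rY_{1,r}$, and it fixes every bracket of weight $4$. The only vertical vectors it fixes are the translations along the real axis. The type is therefore $(3,4,5)$.
\end{proof}

\subsection{Controllability}

We say that the swimmer is \emph{controllable within} a set $\mathcal C$ of shapes if any two states with shapes in $\mathcal C$ are joined by a trajectory whose shape stays in $\mathcal C$.

\begin{corollary}\label{cor:control}
Let $\mathcal C\subset\R^n$ be a nonempty connected open set, or a convex set with nonempty interior. The planar swimmer is controllable within $\mathcal C$ if and only if $n\geq3$, or $n=2$ and $\kappa>0$. In particular, for every $\kappa\geq0$ the six-legged swimmer is controllable under the constraint \eqref{eq:constraint}, and the inequalities can be kept strict except at the initial and final times.
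\end{corollary}

\begin{proof}
For $n\geq3$ the distribution is bracket generating everywhere, by Theorems \ref{thm:zero} and \ref{thm:pos}. For $n=2$ and $\kappa=2/3$ this is \cite[Theorem 3.3]{BCSW}, and the rescaling in Section \ref{sec:eom} extends it to all $\kappa>0$. The Chow--Rashevskii theorem (\cite{Montgomery}) gives controllability within any connected open set. If $\mathcal C$ is convex, join the initial and final shapes to an interior shape by straight segments, and apply this result to the interior.

If $n=1$, then $D$ is a line field. If $n=2$ and $\kappa=0$, then $D'$ is a line field. In both cases $D$ is integrable, so trajectories remain in leaves of codimension three.
\end{proof}

\subsection{Swimming in Three Dimensions}

Now let $z\in\R^3$, let the orientation lie in $SO(3)$, and attach the legs by ball joints, so that the shape lies in $(\mathbb S^2)^n$. Let $e_j$ be the directions of the legs in space, and let $\omega$ be the $\R^3$-valued form giving the angular velocity of the body. The same drag law leads to
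\begin{equation}\label{eq:space}
f=A\,dz+dS,\qquad g=S\times dz+\tfrac23\sum_je_j\times de_j+\kappa\,\omega,
\end{equation}
where $S=\sum e_j$ and $A=2nI-\sum e_je_j^T$. As in Section \ref{sec:eom}, the resistance to rigid motions is positive definite, except when $\kappa=0$ and all legs lie on one line. Let $\mathcal S$ be the set of all shapes if $\kappa>0$, and the set of non-collinear shapes if $\kappa=0$. For $n\geq2$ it is connected, since the collinear shapes have codimension $2n-2$. The kernel $D$ of \eqref{eq:space} is an analytic principal $SE(3)$-connection over $\mathcal S$.

\begin{theorem}\label{thm:space}
Let $\mathcal C\subset\mathcal S$ be nonempty, open and connected. The spatial swimmer is controllable within $\mathcal C$ if and only if $n\geq3$, or $n=2$ and $\kappa>0$. In particular, for $n\geq3$ it is controllable within the set of shapes whose legs have pairwise distinct directions.
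\end{theorem}

\begin{proof}
If $n=1$, then $z+e_1/2$ is conserved. If $n=2$ and $\kappa=0$, then $D$ is spanned by the planar opening of the legs and the three rotations of the body with the legs at rest. The plane of the legs then never changes.

In the other cases, choose $q_0$ so that the $e_j$ form a regular $n$-gon in a plane with unit normal $\nu$; for $n=2$ this means $e_2=-e_1$. Let $\mathcal O$ be the set of states reachable from $q_0$ within $\mathcal S$. The rigid motions which carry $q_0$ into $\mathcal O$ form the holonomy group. This is a Lie subgroup of $SE(3)$, and its Lie algebra $\mathfrak k$ consists of the infinitesimal rigid motions tangent to $\mathcal O$ at $q_0$ (\cite[Chapter II]{KN}). Planar trajectories satisfy \eqref{eq:space}. So Corollary \ref{cor:control}, applied near the regular polygon, shows that $\mathfrak k$ contains the algebra $\mathfrak{se}(2)$ of the plane.

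Put $t_j=\nu\times e_j$. Define tangent vectors $X,Y$ at $q_0$ by $\omega(X)=\omega(Y)=0$ and
\[
de_j(X)=(t_j\cdot t_1)t_j,\quad dz(X)=v=-A^{-1}dS(X),\qquad de_j(Y)=\nu,\quad dz(Y)=-\tfrac12\nu .
\]
Since $S=0$, both lie in $D$. The Maurer--Cartan equation gives $d\omega(X,Y)=0$, so
\begin{align*}
dg(X,Y)&=dS(X)\times dz(Y)-dS(Y)\times dz(X)+\tfrac43\sum_jde_j(X)\times de_j(Y)\\
&=\big(\tfrac56\,dS(X)+nv\big)\times\nu .
\end{align*}
The pair $(dS(X),v)$ equals $(\frac n2t_1,-\frac13t_1)$ for $n\geq3$ and $(2t_1,-\frac12t_1)$ for $n=2$. In both cases $dg(X,Y)$ is nonzero and perpendicular to $\nu$.

Extend $X$ and $Y$ to sections of $D$. Modulo $D$, their bracket at $q_0$ is an element of $\mathfrak k$ on which $g$ equals $-dg(X,Y)$. Since $S=0$, a rigid motion whose angular velocity is a multiple of $\nu$ has $g\in\R\nu$. So the image of $\mathfrak k$ in $\mathfrak{so}(3)$ has dimension at least two, and is therefore all of $\mathfrak{so}(3)$. The translations in $\mathfrak k$ form a nonzero subspace invariant under this image. Hence $\mathfrak k=\mathfrak{se}(3)$, and $\mathcal O$ contains every state with shape in $\mathcal S$.

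We finish by using analyticity, as is done for other swimmers in \cite{LM,MMSZ}. The Hermann--Nagano theorem says that the tangent space to an orbit of a family of analytic vector fields is spanned by the fields and their brackets (\cite{Nagano}). Thus $D$ is bracket generating everywhere over $\mathcal S$, and the Chow--Rashevskii theorem applies within $\mathcal C$.

For the last statement, the shapes with pairwise distinct directions form a connected open set, and none of them is collinear when $n\geq3$.
\end{proof}

\subsection{Abnormal Extremals}

We return to the plane. A trajectory $q(t)$ with control $u(t)$ is \emph{abnormal} if there is a nowhere zero, absolutely continuous covector $\vartheta_t$ along it which annihilates $D$ and satisfies the adjoint equation
\[
\tfrac d{dt}\vartheta_t(Y)=\sum_ju_j(t)\,\vartheta_t([F_j,Y])\qquad\text{for every vector field }Y .
\]
For two legs these curves are partially described in \cite{BCSW}. With five or more separated legs they can be described completely.

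\begin{proposition}\label{prop:abnormal}
A planar trajectory with $\ell\geq5$ at almost every time is abnormal if and only if $z$ is constant. If such an abnormal trajectory is a stroke, meaning that $\theta(T)=\theta(0)$ in $\R^n$, then it produces neither displacement nor net rotation.
\end{proposition}

\begin{proof}
Write $\vartheta_t=\ip{V(t)}f+\rho(t)g$. The adjoint equation becomes
\begin{equation}\label{eq:adjoint}
\ip{\dot V}f+\dot\rho\,g+\iota_{\dot q}\big(\ip V{df}+\rho\,dg\big)=0 .
\end{equation}
Evaluate this on each $\partial_{\theta_j}$, using \eqref{eq:d}. At almost every time, the trigonometric polynomial
\[
\alpha\mapsto\ip{ie^{2i\alpha}}{V\dot z}+\ip{ie^{i\alpha}}{\dot V+i\rho\dot z}+\tfrac23\dot\rho
\]
vanishes at all the $\alpha_j$. It has at least five zeros, so it vanishes identically. Hence $V\dot z=0$ and $\dot V+i\rho\dot z=0$. Where $V\neq0$ we get $\dot z=0$. On the set where $V=0$ we have $\rho\neq0$ and, almost everywhere, $\dot V=0$; so again $\dot z=0$.

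Conversely, suppose $z$ is constant. Then $f=0$ shows that $S$ is constant, so $\iota_{\dot q}dg=0$ and $(V,\rho)=(0,1)$ solves \eqref{eq:adjoint}. Moreover, $g=0$ shows that $m\phi+\frac23\sum\theta_j$ is constant, which gives the statement about strokes.
\end{proof}

\subsection{Normal Extremals}

As in \cite{BCSW}, we use the energy $\int_0^T\sum u_j^2\,dt$.

\begin{proposition}\label{prop:normal}
Suppose a planar trajectory minimizes the energy among trajectories with the same duration and endpoints whose shapes stay in a given open set. If $\ell\geq4$ at some time, then it is the projection of a normal extremal, and in particular it is real analytic.
\end{proposition}

\begin{proof}
A minimizer with no normal lift satisfies the Goh condition: it has a nowhere zero abnormal covector which annihilates $D^2_{q(t)}$ for all $t$ (\cite{AS}; see also \cite[Chapter 12]{ABB}). This is impossible at a time when $\ell\geq4$, because there $D^2$ is the whole tangent space. Normal extremals solve an analytic Hamiltonian system, so they are analytic.
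\end{proof}

\section{Discussion and Conclusions}

Together with the two-legged theorem of \cite{BCSW}, our results give the small growth vector at every configuration of the planar copepod, for all $n$ and $\kappa\geq0$ for which it is controllable. For six legs the picture is simple throughout the interior of the region \eqref{eq:constraint}. Brackets of length two already produce every rigid motion, abnormal trajectories do not translate the body, and energy minimizers are normal. All singular configurations lie on the boundary of the region. Body drag matters most when the legs point in few directions. It decides whether two legs can swim at all, and for a fully folded swimmer it lowers the degree of non-holonomy from $7$ or $8$ to $5$.

The classification assumes identical legs, a drag ratio of two, no translational drag on the body, and no hydrodynamic interaction between legs. The last assumption is least realistic when legs touch, so the corresponding lines of the tables describe the model rather than the animal. Legs of unequal length would be a natural next case, although the counting of zeros in Lemma \ref{lem:levi} does not apply to them directly. In three dimensions we have proved controllability but have not determined the growth vectors. We have also not addressed the elastica-like optimal paths observed numerically in \cite{BCSW}. Proposition \ref{prop:normal} shows that, for six separated legs, the normal Hamiltonian system is the only one needed to study the analogous question.

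\end{document}
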